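# From Containment Prediction to Evidence Search over Text Spans: Certificate Plus Loss, up to Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Evidence-Containment Prediction (OECP) bounds the loss of a model that predicts which spans contain evidence. We convert such bounds into bounds on the number of verifier calls. With an exact verifier, on every family of text spans, any predictor yields a policy that recovers all labels in at most $2f+8L$ calls. Here $f$ is the size of the smallest certificate, and $L$ is the predictor's cumulative Brier loss on the instance under the worst query order. Conversely, every always-correct policy costs $\Omega(f+L)$ for some predictor. The reduction fails for three-dimensional orders. Finding only the shortest positive candidate, with fixed tie-breaking, takes $\Theta(W+\log n)$ calls in the worst case on *every* $n$-element partial order, where $W$ is the largest number of maximal elements in a prefix of the length order. If calls are repeatable and independently noisy, with monotone acceptance probabilities, this becomes $\Theta(\varepsilon^{-2}(W\log(1/\delta)+\log n))$ for tolerance $\varepsilon\le1/8$ and failure probability $\delta\le\min\{1/4,1/W\}$.

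## 1 Introduction

An evidence-grounded system predicts containment in order to save verifier calls. Liu and Ding (2026) formalize the prediction task as OECP, identify span containment with a two-dimensional order, and bound the regret. They then pass the predictions to a one-step selection rule, ESR. They leave open whether regret bounds imply search guarantees, whether multi-step guarantees are available, and what happens when the verifier is noisy.

The first question has a negative answer for general partial orders. A predictor may be wrong on a handful of candidates that take a linear number of calls to locate. We show that this cannot happen when recovering the labels of a span family. In every state there are **two candidates whose verification either exposes a prediction error or settles an element of the smallest certificate**. The costs of learning and certifying therefore add, whereas general bounds multiply them.

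A related argument applies to every partial order when the goal is the shortest positive candidate, which is the "minimal oracle region" of Liu and Ding.

**Contributions.** The first three results assume an exact verifier.

- **Prediction and search are equivalent on spans.** Up to constants, the achievable costs of recovering all labels are certificate size plus prediction loss. For any prior, a policy using only conditional containment probabilities is within a factor $3$ of the best always-correct policy.
- **The role of dimension.** The two-call property holds exactly for orders without an induced crown. In dimension three, $\Omega(n)$ calls may be needed when both certificate and loss are constant.
- **Shortest evidence on every order.** We determine the worst-case cost up to constants and give guarantees for policies guided by a predictor or a prior.
- **Noise.** The search methods extend to repeatable, independently noisy calls with monotone acceptance probabilities.

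## 2 Related Work

**Searching partial orders.** Linial and Saks (1985) identify an unknown upper set with a number of queries logarithmic in the number of upper sets. Tao (2025) gives bounds in terms of the width. Both are worst-case bounds over labelings. The lower bound by certificate size is standard (Mannila and Toivonen, 1997; Amarilli et al., 2014). Interactive graph search locates a single target (Tao et al., 2019). The closest precedent for Theorem 3 is Gao et al. (1993), who find the maximum of $k$ numbers in $[N]$ with $\Theta(k+\log N)$ unary tests. That problem corresponds to $k$ interleaved chains. Our exponential potential borrows from searching with lies (Rivest et al., 1980).

**Prediction, coding, and queries.** Online isotonic regression (Kotłowski et al., 2016) and OECP charge for loss and leave the choice of queries to an adversary. For general classes, query bounds multiply a certificate-type parameter or the optimal cost by a logarithm of the class size (Hegedűs, 1995; Dasgupta, 2004). Avoiding this overhead is NP-hard in general (Price and Zhou, 2023). An additive bound, entropy plus $2n$, is known for sorting (Fredman, 1976; Moran and Yehudayoff, 2016). We reuse the idea behind it, which is to concatenate the weighted binary searches of Gilbert and Moore (1959). Updating a predictor only after mistakes follows Littlestone (1988).

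**Witness sets and noisy search.** Charging a small batch of queries to the optimal certificate is the witness-set method of Bruce et al. (2005). Our contribution is to find witness pairs relative to an arbitrary forecast. Their general form uses a theorem of Golumbic and Goss (1978), and our counterexample is a generalized crown (Trotter, 1974). Theorem 4 extends noisy binary search with monotone probabilities (Karp and Kleinberg, 2007; Gretta and Price, 2024) from chains to all finite orders, using the chain case as a subroutine.

## 3 Guided Verification: Formulation and Theory

### 3.1 Sequential Evidence Search

**Running example.** A system is asked which dose a clinical trial used. Its candidates are sentences, paragraphs, and overlapping windows. The dose may be stated in several places. The system may want every minimal supporting passage, or only the shortest.

> **Protocol 1: Guided verification**
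>
> **Candidates.** A known poset $(P,\preceq)$ with $n\ge2$ elements. A *span family* is any finite set of intervals, ordered by containment.
>
> **Labels.** A hidden upper set $U\subseteq P$ of positive candidates.
>
> **Calls.** A policy adaptively selects distinct candidates and learns their labels, at unit cost.
>
> **Goals.** ALL asks for $U$. FIRST asks for the earliest positive candidate in a given linear extension, such as increasing length with fixed tie-breaking, or a report that none exists.

**In words.** Nothing is assumed about the number of targets, since every upper set is produced by taking its minimal elements as targets. A policy may randomize, but until Section 3.5 it must always be correct, however poor its predictor. We write $N(U)$ for its expected number of calls.

A candidate is *known positive* if it is above or equal to a verified positive, and *known negative* if it is below or equal to a verified negative. Otherwise it is *unresolved*. The *boundary* of $U$ and its size are

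$$\partial U=\min U\ \cup\ \max(P\setminus U),\qquad f(U)=|\partial U|.$$

The boundary is the smallest set of calls that resolves every candidate.

**Prediction loss.** A predictor maps a labeled history $H$ and a candidate $s$ to $p(s\mid H)\in[0,1]$. Its loss on $U$ is

$$L(U)=\max_{s_1,\dots,s_T\ \text{distinct}}\ \sum_{t=1}^T\bigl(p(s_t\mid H_t)-\mathbf 1\{s_t\in U\}\bigr)^2,$$

where $H_t$ lists $s_1,\dots,s_{t-1}$ with their labels. This is its OECP regret on $U$ against the worst scheduler. Running times below count an evaluation of the predictor as one step.

### 3.2 How Many Calls Does a Prediction Error Cost?

> **Main result: certificate plus loss**
>
> **Theorem 1.** Consider ALL on any span family.
>
> (a) For every predictor, a deterministic polynomial-time policy satisfies, for all $U$,
> $$N(U)\le 2f(U)+8L(U).$$
>
> (b) For every prior $\pi$ on upper sets, a deterministic policy that uses only the conditional probabilities $\pi(s\in U\mid H)$ satisfies, for all $U$,
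> $$N(U)\le 2f(U)+\log_2\frac1{\pi(U)}.$$
>
> (c) Conversely, for every policy there are a prior and a predictor such that, for all $U$,
> $$N(U)\ \ge\ \max\Bigl\{f(U),\ \log_2\frac1{\pi(U)},\ 2L(U)\Bigr\}.$$

The coefficient $2$ of $f$ is optimal for deterministic policies (Proposition B.6).

**Corollary 1.** For ALL on any span family:

1. Under any prior, the policy in (b) has expected cost at most three times that of the best policy.
2. Given policies with costs $N_1,\dots,N_K$, one policy satisfies $N(U)\le3\min_kN_k(U)+\log_2K$ for all $U$.
3. Without any predictor, $f(U)\lceil\log_2(n+1)\rceil$ calls suffice.

**Takeaway.** Every regret bound gives a multi-step search guarantee. Up to constants, every search guarantee for ALL arises this way. The prior may correlate any number of targets arbitrarily.

### 3.3 Why Does Dimension Two Matter?

Say that $P$ has the *two-call property* if the following holds. For every nonempty induced subposet $A$ and every upper set $V$ of $A$, there is a set $Q\subseteq A$ with $|Q|\le2$ that meets the boundary of every upper set of $A$ agreeing with $V$ on $Q$.

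A *crown* is a two-level poset whose comparability graph is a cycle of length at least six.

**Theorem 2 (Scope of the reduction).**

(a) A finite poset has the two-call property if and only if it has no induced crown. Theorem 1(a) holds on every such poset.

(b) For arbitrarily large $n$, there are an $n$-point subset of $\mathbb Z^3$ with the coordinatewise order, a predictor, and $n/6$ labelings with $f(U)=L(U)=6$, such that every policy for ALL averages more than $n/12$ calls over these labelings.

**Takeaway.** The planar geometry of spans is what makes predictions usable. Mapping $(x,y,z)$ to $[-x,y]\times[0,z]$ shows that Theorem 1 already fails for general families of rectangles.

### 3.4 How Hard Is Finding the Shortest Evidence?

Number the candidates $1,\dots,n$ along the linear extension. We write $<$ for list position and $\prec$ for the partial order. Let $j^*$ be the first positive candidate, with $j^*=n+1$ if there is none. For $j\in[n+1]$, let the *frontier* $\Phi_j$ be the set of $\preceq$-maximal elements of $\{1,\dots,j-1\}$. Put

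$$\kappa(j)=|\Phi_j|+\mathbf 1\{j\le n\},\qquad W=\max_j|\Phi_j|.$$

Thus $\kappa(j)$ calls certify the answer $j$. The parameter $W$ is at most the width and can be exponentially smaller, as in a complete binary hierarchy listed in postorder.

> **Main result: shortest evidence on every order**
>
> **Theorem 3.** Consider FIRST on any finite poset with any linear extension. Deterministic polynomial-time policies achieve the following bounds.
>
> (a) Given any predictor, $N(U)\le\kappa(j^*)+8L(U)$.
>
> (b) Given any distribution $\mu$ on $[n+1]$, $N(U)\le12\bigl(\kappa(j^*)+\log_2(1/\mu(j^*))\bigr)$.
>
> (c) Given neither, $N(U)\le1+\bigl(\sqrt W+\sqrt{2\ln n}\bigr)^2$.
>
> Conversely, for any policy let $N^*(j)$ be its largest cost over labelings with answer $j$. Then
> $$N^*(j)\ge\kappa(j),\qquad\sum_j2^{-N^*(j)}\le1.$$
> In particular, the optimal worst-case cost is $\Theta(W+\log n)$.

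Taking $\mu(j)\propto2^{-N^*(j)}$ shows that the policies in (b) match any policy within a factor $24$, at every answer simultaneously.

For all spans of an $m$-token document ordered by length, $W=m$. The optimum then lies between $m$ and $m+O(\sqrt{m\log m})$, whereas the usual two-pointer scan takes up to $2m-1$ calls.

**Takeaway.** Binary search on length would check a whole frontier at each step, for $O(W\log n)$ calls. The two costs need only be added. Part (b) requires a forecast of the answer alone, with no model of the other targets.

### 3.5 What Survives a Noisy Verifier?

Now let each call to $x$ independently return a positive answer with probability $\alpha(x)$, where $\alpha$ is unknown and isotonic. Calls may be repeated. Set $\alpha(n+1)=1$. An index $j$ is *acceptable* if $\alpha(j)\ge\frac12-\varepsilon$ and $\alpha(i)\le\frac12+\varepsilon$ for all $i<j$.

**Theorem 4 (Stochastic verification).** Let $0<\varepsilon\le1/8$ and $0<\delta\le1/4$.

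(a) On every poset and linear extension, an acceptable index can be found with probability at least $1-\delta$ using

$$O\bigl(\varepsilon^{-2}[\,W\log(W/\delta)+\log n\,]\bigr)$$

calls. Any policy with this success guarantee needs $\Omega\bigl(\varepsilon^{-2}[\,W\log(1/\delta)+\log n\,]\bigr)$ calls in the worst case.

(b) On a span family, suppose that $|\alpha-\frac12|>\varepsilon$ everywhere, and let $U=\{\alpha>\frac12\}$. Given a prior $\pi$ of full support, a policy returns $U$ with probability at least $1-\delta$ within

$$O\bigl(\varepsilon^{-2}[\,f(U)\log(f(U)/\delta)+\log(1/\pi(U))\,]\bigr)$$

calls.

**Takeaway.** Confidence is paid for only on the certificate term. The bounds in (a) match whenever $\delta\le1/W$.

## 4 Verification Policies

**The record chain.** Rank the spans in two ways. Let $u$ rank them by decreasing left endpoint, with ties broken by increasing right endpoint. Let $v$ rank them by increasing right endpoint, with ties broken by decreasing left endpoint. Then

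$$s\prec s'\iff u(s)<u(s')\ \text{ and }\ v(s)<v(s').$$

Scan the unresolved set $A$ by increasing $u$, and keep each span whose $v$-rank exceeds all earlier ones. The spans kept form the *record chain* $c_1\prec\dots\prec c_k$. Add dummy ends $c_0$ and $c_{k+1}$, labeled $0$ and $1$. The *crossing index* is the unique $i$ with $c_i$ negative and $c_{i+1}$ positive.

**Proposition 1 (Guaranteed progress).** If $i$ is the crossing index, then $c_i$ or $c_{i+1}$ is a real candidate in $\partial U$.

*Proof.* By Lemma B.1, it suffices to find a boundary element of $U\cap A$ within $A$. If $i=0$, then $c_1$ is positive and has the least $u$-rank in $A$, so it is minimal. If $i=k$, then $c_k$ is negative and has the greatest $v$-rank in $A$, so it is maximal.

Let $0<i<k$. By the definition of records,

$$x\in A,\ \ u(x)<u(c_{i+1})\ \Longrightarrow\ v(x)\le v(c_i).\tag{1}$$

Suppose that neither span is on the boundary. Then $A$ contains a positive $g\prec c_{i+1}$ and a negative $a\succ c_i$. Applying (1) to $g$ gives $v(g)\le v(c_i)<v(a)$. Applying its contrapositive to $a$ gives $u(a)\ge u(c_{i+1})>u(g)$. Hence $g\prec a$, which contradicts their labels. ∎

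**Algorithm 1: Record-chain verification.** Start with an empty predictor history $H$. While some candidate is unresolved:

1. Compute the record chain. Set $\hat y(c_j)=\mathbf 1\{p(c_j\mid H)\ge\frac12\}$, with $\hat y(c_0)=0$ and $\hat y(c_{k+1})=1$.
2. Choose $i$ with $\hat y(c_i)=0$ and $\hat y(c_{i+1})=1$.
3. Determine these two labels with at most two calls.
4. If either was mispredicted, append one mispredicted candidate and its label to $H$.

**The frontier chain.** For FIRST, add a dummy element $n+1$ that is above everything and known positive. Let $\operatorname{up}(x)$ be the earliest element strictly above $x$. Then

$$x\in\Phi_j\iff x<j\le\operatorname{up}(x).$$

So for $e<j$, exactly one term of $e,\operatorname{up}(e),\operatorname{up}^2(e),\dots$ belongs to $\Phi_j$. Call it $z(e,j)$. By construction,

$$e\preceq z(e,j)\preceq z(e,t)\qquad(e<j\le t).\tag{2}$$

One negative answer at $z(e,t)$ therefore settles an element of every frontier between $e$ and $t$.

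**Algorithm 2: Weighted frontier search.** The inputs are checkpoints $J\subseteq[n+1]$ and a base $\beta>1$. Put $\theta=\beta/(2\beta-1)$ and repeat:

1. Let $e$ be the first element not known negative, and let $b$ be the first known positive. The checkpoints in $(e,b]$ are *live*. Stop if there are none.
2. Give each live $j$ weight $\beta^{d_j}$, where $d_j$ counts the elements of $\Phi_j$ not known negative. Let $\Psi$ be the total weight.
3. Let $t$ be the first live checkpoint at which the cumulative weight reaches $\theta\Psi$. Call $z(e,t)$.

## 5 Conclusion

On span families with an exact verifier, recovering all evidence costs a certificate plus the prediction loss, up to constants and in both directions. This fails in dimension three. For the shortest evidence, an additive law holds on every partial order, and a version of it survives independent noise.

## Limitations

All calls have unit cost, so token budgets are not covered. The policies replace ESR, and we prove nothing about ESR itself. We do not determine the optimal cost of finding an arbitrary minimal positive span, which can be cheaper than FIRST. Optimality in Theorem 3 is relative to the worst labeling with a given answer, and Proposition B.6 shows that $\kappa$ cannot be replaced by the smallest certificate of the actual labeling. Theorem 4 does not cover persistent errors and leaves a $\log W$ gap at constant confidence. The constructions in Theorem 1(c) and Corollary 1(2) need not be efficient. We report no experiments.

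## A Notation

| Symbol | Meaning |
|---|---|
| $P$, $n$, $U$ | Candidate poset, its size, and the hidden positive set |
| $\partial U$, $f(U)$ | Boundary and its size |
| $N(U)$, $L(U)$ | Expected number of calls and worst-order Brier loss |
| $\Phi_j$, $\kappa(j)$, $W$ | Frontier before $j$, certificate size for answer $j$, and largest frontier size |
| $e$, $b$ | First element not known negative, and first known positive |
| $z(e,j)$ | Element of $\Phi_j$ reached from $e$ by iterating $\operatorname{up}$ |
| $\alpha$ | Acceptance probabilities of the stochastic verifier |

## B Complete Proofs

| Main claim | Proof | Key ingredients |
|---|---|---|
| Theorem 1, Corollary 1 | B.2 | Record chain; weighted binary search |
| Theorem 2 | B.3 | Bisimplicial edges; arcs on a triangle |
| Theorem 3 | B.4 | Frontier chain; exponential potential |
| Theorem 4 | B.5 | Multiway potential step; noisy chain search |

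**Proof architecture.** Besides standard information inequalities, we import two results. Fact I, stated in B.3, is used only for Theorem 2(a). Fact II, stated in B.5, is used only for Theorem 4.

### B.1 Three elementary facts

**Lemma B.1 (Local boundaries are global).** Let $A$ be the unresolved set. The boundary of $U\cap A$ within $A$ is contained in $\partial U$.

*Proof.* Let $x$ be minimal in $U\cap A$, and suppose that some $y\prec x$ is positive. Then $y$ is not known negative. It is not known positive either, since $x$ would then be resolved. So $y\in A$, a contradiction. The negative case is symmetric. ∎

**Lemma B.2 (Lower bounds).** Fix an always-correct policy.

(i) If two labelings differ only at $x$ and require different outputs, the policy calls $x$ on both.

(ii) Over any set of labelings with pairwise different outputs, $\sum_U2^{-N(U)}\le1$.

*Proof.* Fix the random seed. In (i), the two runs coincide until $x$ is called. In (ii), the labelings reach different leaves of a binary decision tree, so Kraft's inequality applies. Average over seeds and use the convexity of $t\mapsto2^{-t}$. ∎

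**Lemma B.3 (Gilbert and Moore).** Given probabilities $q_0,\dots,q_k$, the crossing index $i$ of a $k$-element chain can always be found, using at most $2+\log_2(1/q_i)$ calls.

*Proof.* Put $m_j=q_0+\dots+q_{j-1}+q_j/2$. These numbers are nondecreasing, so comparing $m_i$ with a threshold takes at most one call. Bisect $[0,1]$ until one index remains.

If $q_i>0$, then after $\lfloor\log_2(1/q_i)\rfloor+2$ steps the interval containing $m_i$ has length less than $q_i/2$. It then contains no other $m_j$. If at some point only indices of probability zero remain, finish by calling the rest of the chain. ∎

### B.2 Proof of Theorem 1 and Corollary 1

**Part (a).** Run Algorithm 1. The index in step 2 exists because $\hat y$ starts at $0$ and ends at $1$. Let $M$ be the number of rounds that extend $H$.

In every other round, $i$ is the true crossing index. By Proposition 1, that round resolves a previously unresolved element of $\partial U$. Hence there are at most $f(U)+M$ rounds, with at most two calls each.

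Each member of $H$ was unresolved at the start of its round and resolved at the end, so the members are distinct. Each was mispredicted when the history consisted exactly of its predecessors in $H$. Thus $H$ is a sequence allowed in the definition of $L(U)$, and each of its terms has loss at least $1/4$. Therefore $M\le4L(U)$, which proves (a).

**Part (b).** In each round, compute the record chain. Let $p_j$ be the conditional probability that $c_j$ is positive, given all answers so far. The crossing index has conditional law $q_j=p_{j+1}-p_j$, where $p_0=0$ and $p_{k+1}=1$. Find it by Lemma B.3. If the history ever has probability zero, call all unresolved candidates.

Let $\pi(U)>0$. By Proposition 1 there are at most $f(U)$ rounds. Given the past, the answers within a round determine its crossing index and are determined by it. The final history determines $U$. By the chain rule, the conditional probabilities of the observed crossing indices multiply to $\pi(U)$. Summing the bounds of Lemma B.3 proves (b).

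**Part (c).** Flipping one element of $\partial U$ gives another upper set, so Lemma B.2(i) yields $N(U)\ge f(U)$. Let $\pi(U)$ be proportional to $2^{-N(U)}$. Lemma B.2(ii) gives $\pi(U)\ge2^{-N(U)}$.

Take the posterior mean under $\pi$ as the predictor. We bound its loss by the version-space calculation of Liu and Ding. The function $-\ln q-2(1-q)^2$ vanishes at $1$ and has derivative $-(2q-1)^2/q\le0$. Hence $(1-q)^2\le\frac12\ln(1/q)$ on $(0,1]$.

Along any query sequence, let $q_t$ be the probability assigned to the observed label. Then $\prod_tq_t\ge\pi(U)$, and so

$$\sum_t(1-q_t)^2\le\tfrac12\ln\frac1{\pi(U)}\le\tfrac12N(U).\qquad∎$$

**Corollary 1.** For (1), any policy has expected cost at least $\mathbb E_\pi f$. By Lemma B.2(ii) and Gibbs' inequality, that cost is also at least the entropy of $\pi$ in bits. Now average the bound in (b). For (2), apply (b) to the uniform mixture of the $K$ priors from (c). For (3), use ordinary binary search on each record chain. ∎

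### B.3 Proof of Theorem 2

**Fact I (Golumbic and Goss, 1978).** A bipartite graph with at least one edge and no induced cycle of length at least six has an edge $ga$ such that every neighbor of $g$ is adjacent to every neighbor of $a$.

**No crown implies the two-call property.** Fix $A$ and $V$. Form the bipartite graph that joins $g\in A\setminus V$ to $a\in V$ when $g\prec a$.

Suppose first that it has no edge. If $V\ne\varnothing$, a minimal element of $V$ is minimal in $A$, and it alone serves as $Q$. If $V=\varnothing$, use a maximal element of $A$.

Now suppose that it has an edge. On an induced cycle of length at least six, two vertices on the same side have non-nested neighborhoods, so they are incomparable. No element of $V$ lies below an element of $A\setminus V$. Such a cycle would therefore be an induced crown. Thus Fact I supplies an edge $ga$.

Choose $g'\succeq g$ maximal in $A\setminus V$ and $a'\preceq a$ minimal in $V$. Let $Q=\{g',a'\}$. Suppose that $U$ agrees with $V$ on $Q$ but its boundary misses $Q$. Then there are $a^*\succ g'$ outside $U$ and $g^*\prec a'$ inside $U$.

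By the choice of $g'$, the element $a^*$ lies in $V$, so it is a neighbor of $g$. Likewise $g^*$ lies outside $V$ and is a neighbor of $a$. Fact I gives $g^*\prec a^*$, which is impossible because $U$ is an upper set.

**A crown violates the property.** Let $A$ be a crown and $V$ its top level. If $Q$ lies in the bottom level, take $U=\varnothing$. If it lies in the top level, take $U=A$. In both cases $U$ agrees with $V$ on $Q$ and its boundary misses $Q$.

Otherwise $Q=\{g,a\}$, with $g$ at the bottom and $a$ at the top. Since the crown has no four-cycle, there are $a^*\succ g$ and $g^*\prec a$, both outside $Q$, with $g^*\not\prec a^*$. The upper set $(V\cup\{g^*\})\setminus\{a^*\}$ agrees with $V$ on $Q$, and its boundary misses $Q$.

**The policy.** Round the forecasts on the unresolved set. If they violate monotonicity, determine the labels of a violating pair. One of the two is mispredicted. Otherwise the forecasts form an upper set $V$, and we determine the labels of the set $Q$ above, which can be found in polynomial time.

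Update $H$ as in Algorithm 1. By Lemma B.1, every round extends $H$ or resolves a new element of $\partial U$. The count in B.2 then applies unchanged.

**Part (b).** Let $\ell\ge2$. List cyclically the $3(\ell+1)$ integer points $g_i$ on the boundary of the triangle

$$x+y+z=\ell+1,\qquad x,y,z\ge0.$$

They form an antichain. For every arc of $\ell$ consecutive points, add its coordinatewise maximum, called its *cap*.

A cap dominates exactly the points of its arc. To see this, first let the arc lie on one side, say $z=0$. The cap has third coordinate $0$, and its other coordinates cut out the arc. Otherwise the arc passes one corner, say $(\ell+1,0,0)$. Its cap is then $(\ell+1,r,t)$ with $r+t=\ell-1$. On the sides $z=0$ and $y=0$, this dominates exactly the arc. On the side $x=0$ it dominates nothing, since there $y+z>r+t$.

It follows that the caps are distinct and pairwise incomparable. The poset has two levels and $n=6(\ell+1)$ elements.

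For each residue $s$ modulo $\ell+1$, let $U_s$ be the upper set generated by the three points $g_i$ with $i\equiv s$. Its maximal negatives are the caps of the three arcs between these points, so $f(U_s)=6$. Let $V$ be the set of all caps. The sets $U_s\triangle V$ have six elements each and are disjoint. The predictor that always forecasts $V$ therefore has $L(U_s)=6$.

Fix the seed of any policy. Since $\partial V=P$, its run on $V$ calls every element. Its run on $U_s$ coincides with that run until the first call in $U_s\triangle V$. These $\ell+1$ times are distinct, so their average is at least $(\ell+2)/2>n/12$. Averaging over seeds finishes the proof. ∎

### B.4 Proof of Theorem 3

Throughout, $e\le j^*\le b$, and the answer is certified once $e=b$. For $e<j\le b$, the element $z(e,j)$ is unresolved. Indeed, it precedes $b$, and if it were known negative then $e$ would be too.

**Part (a).** Maintain a history $H$ containing only the mispredicted calls. While $e<b$, call the first unresolved element before $b$ whose forecast is at least $1/2$. If there is none, call $z(e,b)$.

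As in B.2, there are $M\le4L(U)$ mispredicted calls. They divide the run into at most $M+1$ phases, and the forecasts are fixed within each phase.

After a correctly predicted positive call, every unresolved element before the new $b$ has forecast below $1/2$. Each phase therefore has at most one such call. There are none if $j^*=n+1$.

A correctly predicted negative call is made at $z(e,b)$. It shows that $e$ is negative, so $e<j^*$. By (2), it resolves the previously unresolved element $z(e,j^*)$ of $\Phi_{j^*}$. There are thus at most $|\Phi_{j^*}|$ such calls.

The total is at most $\kappa(j^*)+2M$, which proves (a).

**Lemma B.4 (Potential decrease).** If Algorithm 2 starts with total weight $\Psi_0>0$, it makes at most

$$1+\frac{\ln(\Psi_0/\beta)}{\ln(2-1/\beta)}$$

calls.

*Proof.* Weights never increase, and no checkpoint becomes live again. A positive answer moves $b$ before $t$. By the choice of $t$, less than $\theta\Psi$ weight remains.

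A negative answer resolves $z(e,j)$ for every live $j\le t$, by (2). Each of these weights is divided by at least $\beta$, so the remaining weight is at most

$$\Psi-(1-1/\beta)\,\theta\Psi=\theta\Psi.$$

Every live checkpoint has $d_j\ge1$, so $\Psi\ge\beta$ before each call. If $N$ calls are made, then $\theta^{N-1}\Psi_0\ge\beta$. Finally, $1/\theta=2-1/\beta$. ∎

**Lemma B.5 (Termination).** If $J$ contains $\{j^*,j^*+1\}\cap[n+1]$, Algorithm 2 stops with $e=b=j^*$.

*Proof.* At the end $j^*$ is not live. Since $e\le j^*\le b$, this forces $e=j^*$. If $j^*\le n$, then $j^*+1$ is not live either, which forces $b=j^*$. If $j^*=n+1$, then $b=n+1$ already. ∎

**Part (c).** Take $J=[n+1]$ and $\beta=1+r$ with $r>0$. Then $\Psi_0\le n\beta^W$. Using $\ln\beta\le r$ and $\ln(2-1/\beta)\ge r/(1+2r)$, Lemma B.4 gives

$$N\le1+(rW+\ln n)\frac{1+2r}{r}=1+W+2\ln n+2rW+\frac{\ln n}{r}.$$

Choosing $r=\sqrt{\ln n/(2W)}$ proves (c).

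**Part (b).** Put $S(j)=\kappa(j)+\log_2(1/\mu(j))\ge1$. For $s=1,2,4,\dots$, run Algorithm 2 with $\beta=2$ and

$$J_s=[n+1]\cap\bigcup_{j:\,S(j)\le s}\{j,j+1\}.$$

Keep all earlier answers, and stop when $e=b$. We have $|\Phi_j|\le\kappa(j)$, and $|\Phi_{j+1}|\le\kappa(j)$ for $j\le n$. The initial weight in stage $s$ is therefore at most

$$2\sum_{j:\,S(j)\le s}2^{\kappa(j)}\le2\sum_j2^s\mu(j)=2^{s+1}.$$

By Lemma B.4, the stage takes at most $1+s/\log_2(3/2)\le3s$ calls. By Lemma B.5, the search ends by the first stage with $s\ge S(j^*)$. Summing over stages gives at most $12S(j^*)$ calls.

If a stage with $s\ge n$ ends without the answer, call everything still unresolved. In that case $S(j^*)>n$, and the bound holds because all calls are distinct.

**Converse.** For $j\in[n+1]$, the suffix $U_j=\{j,\dots,n\}$ is an upper set with answer $j$. Adding one element of $\Phi_j$ gives an upper set with a different answer. So does deleting $j$, when $j\le n$. Lemma B.2 gives $N(U_j)\ge\kappa(j)$ and $\sum_j2^{-N(U_j)}\le1$. Since $N^*(j)\ge N(U_j)$, both claims follow. In particular, the worst-case cost is at least $\max\{W,\log_2(n+1)\}$. ∎

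### B.5 Proof of Theorem 4

**Fact II (Gretta and Price, 2024, strengthening Karp and Kleinberg, 2007).** Let $k\ge1$ coins have unknown biases $a_1\le\dots\le a_k$, and put $a_0=0$ and $a_{k+1}=1$. For $\varepsilon\le1/8$ and $\eta\le1/4$, an algorithm makes $O(\varepsilon^{-2}\log(k/\eta))$ flips and returns $r\in\{0,\dots,k\}$ such that, with probability at least $1-\eta$,

$$a_r\le\tfrac12+\varepsilon\qquad\text{and}\qquad a_{r+1}\ge\tfrac12-\varepsilon.$$

**Part (a), upper bound.** Maintain a lower set $Z$ and an incumbent $b$, initially $\varnothing$ and $n+1$. The invariant is that $\alpha\le\frac12+\varepsilon$ on $Z$ and $\alpha(b)\ge\frac12-\varepsilon$. Let $e$ be the first index outside $Z$. When $e\ge b$, output $b$, which is acceptable if the invariant holds.

Set $\beta=\max\{4,\lceil n^{1/W}\rceil\}$. While $e<b$, give each $j\in(e,b]$ weight $\beta^{|\Phi_j\setminus Z|}$, and let $\Psi$ be the total. Since $z(e,j)\notin Z$, every weight is at least $\beta$.

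For $r=1,\dots,\beta$, let $t_r$ be the first index at which the cumulative weight reaches $r\Psi/\beta$, and put $z_r=z(e,t_r)$. By (2), the values $\alpha(z_r)$ are nondecreasing. Apply Fact II to these coins with $\eta=\delta/(4W)$, and let $r$ be its output. Make the following updates:

- If $r\ge1$, add $z_r$ and everything below it to $Z$.
- If $r<\beta$, set $b=z_{r+1}$.

The invariant is preserved whenever the subroutine succeeds.

Whatever the output, the weights change as follows. Indices up to $t_r$ have their weights divided by at least $\beta$. Indices strictly between $t_r$ and $t_{r+1}$ carry at most $\Psi/\beta$ in total. Indices from $t_{r+1}$ onward leave the range, because $z_{r+1}<t_{r+1}$. Here $t_0=e$, and only the first group occurs when $r=\beta$. Hence the new total is at most $2\Psi/\beta\le\Psi/\sqrt\beta$.

Initially $\Psi\le n\beta^W\le\beta^{2W}$, so there are at most $4W$ rounds. All succeed with probability at least $1-\delta$. Each costs $O(\varepsilon^{-2}\log(\beta W/\delta))$ calls, and $W\log\beta=O(W+\log n)$. This proves the upper bound.

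**Part (a), lower bound.** For an upper set $U$, let $\alpha$ equal $\frac12+2\varepsilon$ on $U$ and $\frac12-2\varepsilon$ elsewhere. Its first positive index is the only acceptable one. The relative entropy between coins of these two biases is $O(\varepsilon^2)$.

Choose $j$ with $|\Phi_j|=W$. For each $x\in\Phi_j$, the instances $U_j$ and $U_j\cup\{x\}$ differ only at $x$ and have different answers. Let $N_x$ count the calls to $x$. The chain rule and data processing for relative entropy give

$$O(\varepsilon^2)\,\mathbb E_{U_j}N_x\ \ge\ (1-2\delta)\ln\frac{1-\delta}{\delta}.$$

Summing over $x$ gives $\Omega(\varepsilon^{-2}W\log(1/\delta))$ calls.

Next draw $j$ uniformly from $[n+1]$ and use the instance $U_j$. Each call reveals $O(\varepsilon^2)$ mutual information about $j$. Fano's inequality requires a total of at least $\frac34\ln(n+1)-\ln2$, which is $\Omega(\log n)$ for $n\ge2$. Combining the two bounds proves the claim.

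**Part (b).** Follow the policy of Theorem 1(b), treating the outcomes of earlier rounds as correct. In round $r$, let $q$ be the conditional law of the crossing index, and put $s_r=\lceil\log_2(4r^2/\delta)\rceil$.

For $s=s_r,2s_r,4s_r,\dots$, form the subchain of all $c_i$ and $c_{i+1}$ with $q_i\ge2^{-s}$. It has at most $2^{s+1}$ real elements. Skip the stage if it is empty. Otherwise apply Fact II with $\eta=2^{-s}$, at cost $O(s/\varepsilon^2)$. End the round when the returned pair is adjacent in the full record chain, dummy ends included.

By the margin assumption, a successful application finds the true crossing of the subchain. The probability that any application fails is at most

$$\sum_r2\cdot2^{-s_r}\le\sum_r\frac{\delta}{2r^2}\le\delta.$$

If none fails, round $r$ returns the true index $i$, at the latest in the first stage with $2^{-s}\le q_i$. Its cost is $O(\varepsilon^{-2}[s_r+\log(1/q_i)])$. As in B.2, there are at most $f(U)$ rounds, and their values $q_i$ multiply to $\pi(U)$. Summing proves (b). ∎

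### B.6 Sharpness of the certificate terms

**Proposition B.6.** For every $k\ge2$ there are a family of $2k$ spans and a predictor with the following properties.

(i) Every deterministic policy for ALL makes $2k$ calls on some labeling with $f=k$ and $L=1$.

(ii) Every policy for FIRST, in length order, makes at least $k/2$ expected calls on some labeling with $L=1$ whose answer can be certified by two calls.

*Proof.* For $0\le i<k$, take the one-token spans $[k+i,k+i+1)$ and the windows $[i,2k+i)$. The windows are pairwise incomparable, and each contains all the one-token spans. Let $V$ be the set of windows, and let the predictor always forecast $V$. Flipping any one label of $V$ gives an upper set with $f=k$ and $L=1$.

For (i), the run on $V$ calls all $2k$ spans, since all lie in $\partial V$. Flip the last one called.

For (ii), consider the $k$ labelings in which one window is flipped. Calling that window and the first positive window certifies the answer. Fix the seed of a policy. Its run on $V$ calls all $k$ one-token spans, so it makes at least $k$ calls. Its run on a flipped labeling is the same until the flipped window is called. Different windows are called at different times or never, so the average cost is at least $(k+1)/2$. Average over seeds. ∎
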